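\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\gauss}[2]{\mathcal{N}(#1,#2)}
\newcommand{\dd}{\mathrm{d}}

\title{A Sharp Threshold for Concentration of $\lambda$-Regular Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

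\begin{document}

\maketitle

\begin{abstract}
Error bounds for deterministic flow matching have been proved for $\lambda$-regular data, meaning that the optimal denoiser is $\lambda$-Lipschitz at every noise level. The case $\lambda=1$ is log-concavity, where linear functions are now known to determine the log-Sobolev constant. Little is known about what the condition implies in high dimensions when $\lambda>1$. We show that there is a phase transition at $\lambda=2$. For every $\lambda<2$, a $\lambda$-regular distribution on $\R^d$ with $1$-sub-Gaussian linear marginals satisfies, after unit Gaussian smoothing, a log-Sobolev inequality with constant $\exp\{O(\sqrt{\log d/(2-\lambda)})\}=d^{o(1)}$. For $\lambda=2$, the worst-case constant is of order $d$. The proof does not use convexity of the data distribution. It shows that any obstruction to concentration at one noise level forces a much larger obstruction at a lower one.
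\end{abstract}

\section{Introduction}

Flow matching and probability flow ODEs generate samples by transporting noise to data along a learned velocity field \citep{song2021score,lipman2023flow,liu2023flow,albergo2023stochastic}. The error of this procedure depends on how quickly the flow separates nearby trajectories. \citet{benton2024error} control this separation for \emph{$\lambda$-regular} data, for which the posterior covariance given a Gaussian observation never exceeds $\lambda$ times the noise variance. Their bounds are exponential in $\lambda$, and they single out the behaviour of $\lambda$ for typical distributions and in high dimensions as a key open question.

For $\lambda=1$ there is a good answer, because $1$-regular distributions are exactly the log-concave ones. The guiding principle of their theory is that all functions concentrate about as well as linear functions do. Its Poincar\'e form is the conjecture of \citet{kannan1995} and its log-Sobolev form is a conjecture of \citet{bizeul2023}. Proofs of both have recently appeared \citep{bizeul2026kls,balasubramanian2026,openai2026}. However, as soon as $\lambda>1$ the potential need not be convex, and already for $\lambda<2$ the density can have $2^d$ modes. It is not clear that any of this theory should survive.

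In this work we show that the log-Sobolev form of the principle survives, up to a factor $d^{o(1)}$, precisely when $\lambda<2$. There are two parts to this statement. First, for $\lambda<2$ we bound the log-Sobolev constant of the smoothed data by $d^{o(1)}$ times the sub-Gaussian variance parameter of its linear marginals. Second, we show that at $\lambda=2$ the best possible factor jumps to order $d$, and is attained by a Gaussian scale mixture. Thus data with $\lambda<2$ is nearly as concentrated as a Gaussian and can be sampled from a single noise level, while data with substantial fluctuations in its norm must have $\lambda\ge 2-o(1)$.

\subsection{Related work}

\paragraph{Flow methods:} Lipschitz bounds for the probability flow transfer functional inequalities from the Gaussian to the data \citep{kim2012,mikulincer2023}. The resulting constants are dimension-free for suitable perturbations of strongly log-concave distributions \citep{brigati2025,stephanovitch2026}. These arguments, like those based on stochastic localization or the Polchinski equation \citep{eldan2013,chen2022localization,bauerschmidt2024}, rely on the ratio of posterior covariance to noise variance decaying at high noise levels. No such decay is provided by $\lambda$-regularity. For data of radius $R$, the Lipschitz estimates of \citet{benton2024error} give a log-Sobolev constant of order $R^{2\lambda}$ at unit smoothing, which is $d^\lambda$ in the usual scaling $R\asymp\sqrt d$.

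\paragraph{Functional inequalities:} For log-concave distributions, \citet{chen2021} proved the Kannan--Lov\'asz--Simonovits (KLS) conjecture up to a factor $d^{o(1)}$ and \citet{klartag2023} up to a factor $\log d$, before the dimension-free results cited above. The closest work to ours concerns the log-Sobolev constant. \citet{bizeul2023} bounded it by $O(\sqrt d)$ times the sub-Gaussian variance parameter, and \citet{openai2026} removed the dependence on $d$. That result is stronger than ours at $\lambda=1$. All of these results assume log-concavity, and we use none of them. For $1<\lambda<2$ we know of no earlier bound that is better than polynomial in $d$.

\paragraph{Proof techniques:} We borrow several ideas. Comparing functional inequalities along the heat flow is due to \citet{klartag2023putterman} in the log-concave case. Our resampling step is one iteration of the proximal sampler \citep{lee2021,chen2022proximal}, and we analyse it using entropic stability \citep{chen2022localization}. Passing from an extremal function to its gradient is a familiar step in work on the KLS conjecture \citep{klartag2023}. Measuring the complexity of a log-density gradient goes back to \citet{eldan2018}, and decomposing a measure by observing it through a Gaussian channel is the viewpoint of \citet{alaoui2022}. The new ingredient is Theorem \ref{thm:growth}, which uses these tools to amplify the defect in a log-Sobolev inequality.

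\section{Background on regular distributions}
\label{sec:background}

Let $W$ be an $\R^d$-valued random variable with law $\mu$, where $d\ge2$, and let $Z\sim\gauss{0}{I_d}$ be independent of $W$. For $s>0$ we write $\mu_s$ for the law of $W+\sqrt s Z$, $p_s$ for its density, and $P_sf(x)=\E f(x+\sqrt sZ)$. We write $\mu^{s,y}$ for the posterior law of $W$ given $W+\sqrt sZ=y$. Its mean $m_s(y)$ is the optimal denoiser. For another distribution $\rho$, the corresponding objects are $\rho_s$, $\rho^{s,y}$ and $m^\rho_s$.

\begin{definition}[\citealp{benton2024error}]
\label{def:regular}
For $\lambda\ge1$, the distribution $\mu$ is \textbf{$\lambda$-regular} if $\cov(\mu^{s,y})\preceq\lambda sI_d$ for all $s>0$ and $y\in\R^d$.
\end{definition}

Differentiating under the integral sign gives
\begin{equation}
\label{eq:tweedie}
\nabla\log p_s(y)=\frac{m_s(y)-y}{s},\qquad \nabla m_s(y)=\frac{\cov(\mu^{s,y})}{s}.
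\end{equation}
So $\mu$ is $\lambda$-regular if and only if every $m_s$ is $\lambda$-Lipschitz, or equivalently
\begin{equation}
\label{eq:hessian}
-\frac1sI_d\preceq\nabla^2\log p_s\preceq\frac{\lambda-1}{s}I_d\qquad\text{for all }s>0,
\end{equation}
where the lower bound holds for any $\mu$. In particular, $1$-regularity is equivalent to log-concavity. For an example with $2^d$ modes, take the product of $d$ copies of $\frac12\gauss{-2}{1}+\frac12\gauss{2}{1}$. With $u=1/(1+s)$, the law of total variance gives $\cov(\mu^{s,y})\preceq s\{u+4u(1-u)\}I_d$, so this distribution is $\frac{25}{16}$-regular.

The log-Sobolev constant $\CLS(\nu)$ is the least $C$ such that
\begin{equation*}
\Ent_\nu(\varphi^2)\le 2C\,\E_\nu\|\nabla\varphi\|^2
\end{equation*}
for all bounded Lipschitz $\varphi$, where $\Ent_\nu(f)=\E_\nu[f\log f]-\E_\nu f\log\E_\nu f$. We use the following standard facts \citep{bakry2014}. If $\nu\propto e^{-V}$ with $\nabla^2V\succeq I_d/C$, then $\CLS(\nu)\le C$. An $L$-Lipschitz push-forward multiplies $\CLS$ by at most $L^2$, and $\CLS$ is subadditive under convolution. The log-Sobolev inequality implies the Poincar\'e inequality $\var_\nu\varphi\le\CLS(\nu)\E_\nu\|\nabla\varphi\|^2$ and the Talagrand inequality $W_2(\rho,\nu)^2\le2\CLS(\nu)\KL{\rho}{\nu}$.

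We call $\nu$ \emph{$b$-sub-Gaussian} if $\E_\nu\exp\{\theta\cdot(X-\E_\nu X)\}\le\exp\{b^2\|\theta\|^2/2\}$ for all $\theta\in\R^d$. By the Donsker--Varadhan inequality $\E_\rho h\le\KL{\rho}{\nu}+\log\E_\nu e^h$, this implies
\begin{equation}
\label{eq:meanshift}
\|\E_\rho X-\E_\nu X\|^2\le2b^2\,\KL{\rho}{\nu}\qquad\text{for all }\rho.
\end{equation}
Finally, we need two facts about mutual information. For any jointly distributed $(X,U)$,
\begin{equation}
\label{eq:golden}
\E\,\KL{\Law(X\mid U)}{\nu}=\KL{\Law(X)}{\nu}+I(X;U).
\end{equation}
If $A$ is square-integrable and $U=\sqrt\tau A+\xi$ with $\xi$ an independent standard Gaussian, then
\begin{equation}
\label{eq:immse}
\frac\tau2\,\E\|A-\E[A\mid U]\|^2\le I(A;U)\le\frac\tau2\,\E\|A-\E A\|^2.
\end{equation}
This holds because the derivative of $I(A;U)$ in $\tau$ is half the minimum mean squared error, which is non-increasing in $\tau$ \citep{guo2005}.

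\section{Main results}
\label{sec:main}

We work under the following two assumptions.

\begin{assumption}[Regularity of the data distribution]
\label{ass:regular}
The distribution $\mu$ is $\lambda$-regular.
\end{assumption}

\begin{assumption}[Tails of linear marginals]
\label{ass:subg}
The distribution $\mu$ is $b$-sub-Gaussian for some $b>0$.
\end{assumption}

Assumption \ref{ass:subg} concerns only linear functions. It is necessary for a log-Sobolev inequality, since $\mu$ is always $\CLS(\mu_s)^{1/2}$-sub-Gaussian by Herbst's argument. To measure how close it is to being sufficient, we define
\begin{equation*}
\Psi(\lambda,d)=\sup\big\{\CLS(\mu_{b^2})/b^2:\ \mu\text{ on }\R^d\text{ satisfies Assumptions \ref{ass:regular} and \ref{ass:subg}}\big\}.
\end{equation*}

\begin{theorem}
\label{thm:main}
For all $1\le\lambda<2$ and $d\ge2$,
\begin{equation*}
\Psi(\lambda,d)\le\exp\bigg\{90\sqrt{\frac{\log d}{2-\lambda}}\bigg\}.
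\end{equation*}
\end{theorem}

\begin{theorem}
\label{thm:sharp}
For every $\lambda\ge1$ there is a constant $C_\lambda$ such that $\Psi(\lambda,d)\le C_\lambda d^{\lambda/2}$ for all $d\ge2$. Moreover, $\Psi(2,d)\ge d/72$. In particular, $\Psi(2,d)=\Theta(d)$.
\end{theorem}

The exponent of $d$ is therefore $0$ on $[1,2)$ and jumps to $1$ at $\lambda=2$. The choice of $b^2$ as the smoothing level is only a normalisation: subadditivity and Lemma \ref{lem:transport} below give
\begin{equation*}
\CLS(\mu_s)\le s+\Psi(\lambda,d)\,b^2\max\{1,b^2/s\}^{\lambda-1}\qquad\text{for all }s>0.
\end{equation*}
Also, if (\ref{eq:hessian}) is known only for $s\ge b^2$, then the theorems apply to $\mu_{b^2}$, which is $\lambda$-regular and $\sqrt2b$-sub-Gaussian. In this form they place no restriction on the fine structure of the data.

Here is some informal intuition for the threshold. Suppose that the data has a slowly varying feature which can be read off from a polynomial of degree $k$, and not from one of lower degree. Its posterior variance then scales like $s^k$, which forces $\lambda\ge k$. For $\lambda<2$ such a feature must therefore be locally linear. By Assumption \ref{ass:subg}, it cannot be linear in a fixed direction, or in a direction with a short description. So the direction must encode many further slowly varying features. Repeating the argument on these produces more information than $d$ dimensions can hold.

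Assumption \ref{ass:regular} is invariant under translations and dilations, so for the rest of this section we take $\E W=0$ and $b=1$. Let $\A_s$ be the set of probability densities with respect to $\mu_s$ which are Lipschitz and bounded above and below by positive constants. We define
\begin{equation*}
H_s(f)=\int f\log f\,\dd\mu_s,\qquad F_s(f)=\frac s2\int\|\nabla\log f\|^2f\,\dd\mu_s,\qquad\Gamma_s=\frac{\CLS(\mu_s)}{s}.
\end{equation*}
Taking $f\propto\varphi^2+\epsilon$ and letting $\epsilon\to0$ shows that $\Gamma_s$ is the least constant such that $H_s\le\Gamma_sF_s$ on $\A_s$. We also fix
\begin{equation*}
\kappa=\lambda^\lambda(1+\lambda),\qquad K=2(1+\kappa+\lambda\kappa),
\end{equation*}
and note that $\lambda\kappa\le24$ and $K\le74$ when $\lambda\le2$.

\subsection{Moving densities between noise levels}

We use three operations on densities. The first is transport along the probability flow ODE. The estimate is a one-sided version of those in \citet[Section 4]{benton2024error}.

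\begin{lemma}
\label{lem:transport}
Under Assumption \ref{ass:regular}, for $0<\sigma\le s$ there is an $(s/\sigma)^{(\lambda-1)/2}$-Lipschitz map $T$ which pushes $\mu_s$ forward to $\mu_\sigma$. Hence $\Gamma_\sigma\le(s/\sigma)^\lambda\Gamma_s$, and for $f\in\A_\sigma$ we have $f\circ T\in\A_s$ with
\begin{equation*}
H_s(f\circ T)=H_\sigma(f),\qquad F_s(f\circ T)\le(s/\sigma)^\lambda F_\sigma(f).
\end{equation*}
\end{lemma}

\begin{proof}
The densities $p_r$ solve the continuity equation with velocity $-\frac12\nabla\log p_r$, which is uniformly Lipschitz for $r\in[\sigma,s]$ by (\ref{eq:hessian}). Let $T$ be its flow from $r=s$ down to $r=\sigma$. By the upper bound in (\ref{eq:hessian}), the logarithm of the distance between two trajectories grows at rate at most $(\lambda-1)/(2r)$ as $r$ decreases. Integrating gives the Lipschitz bound, and the rest follows from the chain rule.
\end{proof}

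The second operation removes part of the noise by posterior sampling. Given a density $f$ with respect to $\mu_s$ and $0<\sigma<s$, let $Q_f$ be the law of a pair $(Y',Y)$ defined by
\begin{equation*}
Q_f(\dd y',\dd y)=f(y)\,\mu_\sigma(\dd y')\,\gauss{y'}{(s-\sigma)I_d}(\dd y).
\end{equation*}
Under $Q_f$ we have $Y\sim f\mu_s$ and $Y'\sim f'\mu_\sigma$, where $f'=P_{s-\sigma}f$.

\begin{lemma}
\label{lem:backward}
If $f$ is bounded above and below by positive constants, then $f'\in\A_\sigma$ and
\begin{equation}
\label{eq:reverse}
F_\sigma(f')\le\frac{\sigma}{s-\sigma}H_s(f).
\end{equation}
If moreover $f\in\A_s$, then $H_\sigma(f')\ge H_s(f)-F_s(f)$ and $\nabla\log f'(Y')=\E_{Q_f}[\nabla\log f(Y)\mid Y']$.
\end{lemma}

\begin{proof}
A Gaussian convolution of a bounded function is Lipschitz, so $f'\in\A_\sigma$. By the chain rule for relative entropy,
\begin{equation}
\label{eq:drop}
H_s(f)-H_\sigma(f')=\E_{Q_f}\,\KL{\Law(Y\mid Y')}{\gauss{Y'}{(s-\sigma)I_d}}.
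\end{equation}
Differentiating the Gaussian kernel gives $(s-\sigma)\nabla\log f'(Y')=\E_{Q_f}[Y-Y'\mid Y']$. By (\ref{eq:meanshift}), the right-hand side of (\ref{eq:drop}) is therefore at least $\frac{s-\sigma}{2}\E_{Q_f}\|\nabla\log f'(Y')\|^2$, which proves (\ref{eq:reverse}). For $f\in\A_s$, the Gaussian log-Sobolev inequality bounds the same quantity above by $\frac{s-\sigma}{2}\E_{Q_f}\|\nabla\log f(Y)\|^2\le F_s(f)$. The last claim follows from $\nabla f'=P_{s-\sigma}(f\nabla\log f)$.
\end{proof}

The third operation removes all of the noise and then adds fresh noise. Its purpose is to turn the gradient of the log-density into a difference of two denoisers.

\begin{lemma}
\label{lem:resample}
Suppose that Assumption \ref{ass:regular} holds and $f_0\in\A_s$. Let $\rho=(P_sf_0)\mu$ and let $f$ be the density of $\rho_s$ with respect to $\mu_s$. Then $f\in\A_s$, $s\nabla\log f=m^\rho_s-m_s$, and
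\begin{equation*}
H_s(f)\le\KL{\rho}{\mu}\le H_s(f_0)\le H_s(f)+\kappa F_s(f_0),\qquad F_s(f)\le\lambda\kappa F_s(f_0).
\end{equation*}
\end{lemma}

\begin{proof}
Write $g=P_sf_0$. Then $f(y)=\int g\,\dd\mu^{s,y}$ is bounded above and below, and $\nabla f(y)=s^{-1}\cov_{\mu^{s,y}}(g(W),W)$ is bounded by Assumption \ref{ass:regular}. So $f\in\A_s$. The formula for $\nabla\log f$ follows from (\ref{eq:tweedie}), and the first two entropy inequalities follow from data processing.

Next we claim that $\pi=\mu^{s,y}$ satisfies $\CLS(\pi_s)\le\kappa s$ for every $y$. A posterior of $\pi$ at noise level $r$ is a posterior of $\mu$ at noise level $sr/(s+r)$, so its covariance is at most $\lambda sr/(s+r)$. Thus $\pi$ is $\lambda$-regular. Also, by (\ref{eq:tweedie}), for $r=\lambda s$ the negative log-density of $\pi_r$ has Hessian at least
\begin{equation*}
\frac1r\Big(1-\frac{\lambda s}{s+r}\Big)I_d=\frac{I_d}{\lambda(1+\lambda)s}.
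\end{equation*}
Hence $\CLS(\pi_{\lambda s})\le\lambda(1+\lambda)s$. Lemma \ref{lem:transport} applied to $\pi$ then gives $\CLS(\pi_s)\le\lambda^{\lambda-1}\CLS(\pi_{\lambda s})\le\kappa s$.

Now let $Y_0$ and $Y$ be observations of $W\sim\mu$ with independent noises of variance $s$. Then $f(Y)=\E[f_0(Y_0)\mid Y]$, and the law of $Y_0$ given $Y=y$ is $(\mu^{s,y})_s$. By the claim,
\begin{equation*}
H_s(f_0)-H_s(f)=\E\,\Ent\big(f_0(Y_0)\mid Y\big)\le\frac{\kappa s}{2}\,\E\frac{\|\nabla f_0(Y_0)\|^2}{f_0(Y_0)}=\kappa F_s(f_0).
\end{equation*}

Finally, each exponential tilt of $\mu^{s,y}$ is another posterior at noise level $s$. The log-Laplace transform of $\mu^{s,y}$ therefore has Hessian at most $\lambda sI_d$, so $\mu^{s,y}$ is $\sqrt{\lambda s}$-sub-Gaussian. By (\ref{eq:meanshift}) and the chain rule,
\begin{equation*}
F_s(f)=\frac1{2s}\int\|m^\rho_s-m_s\|^2\,\dd\rho_s\le\lambda\int\KL{\rho^{s,y}}{\mu^{s,y}}\,\rho_s(\dd y)=\lambda\big\{\KL{\rho}{\mu}-H_s(f)\big\}\le\lambda\kappa F_s(f_0).\qedhere
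\end{equation*}
\end{proof}

\subsection{The defect in the log-Sobolev inequality}

Rather than follow $\Gamma_s$ across noise levels, we follow the additive error in a log-Sobolev inequality with the fixed constant $K$. We define the \emph{defect}
\begin{equation*}
\Phi_s=\sup_{f\in\A_s}\big\{H_s(f)-KF_s(f)\big\}\ge0.
\end{equation*}
One can think of $\Phi_s$ as the amount of information held in features which are insensitive to noise of variance $s$. The next two lemmas say that the dimension limits the defect, and that a small defect can be removed. They hold for all $\lambda\ge1$ and are proved in Appendix \ref{app:defect}.

\begin{lemma}
\label{lem:apriori}
Under Assumptions \ref{ass:regular} and \ref{ass:subg} with $b=1$, we have $\Phi_s\le10d/s^2$ for all $s\ge8$.
\end{lemma}

\begin{lemma}
\label{lem:tighten}
If $\Phi_s\le1/4$, then $\Gamma_s\le7K$.
\end{lemma}

\subsection{Growth of the defect}

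The following result is the core of the paper, and is the step where we need $\lambda<2$.

\begin{theorem}
\label{thm:growth}
Suppose that Assumptions \ref{ass:regular} and \ref{ass:subg} hold with $\lambda<2$ and $b=1$, and let $M=2^{16/(2-\lambda)}$. If $s\ge M^3\Gamma_s$, then
\begin{equation*}
\Phi_{s/M}\ge\frac{s}{M^3\Gamma_s}\,\Phi_s.
\end{equation*}
\end{theorem}

\begin{proof}
We may assume that $\Phi_s>0$. Then $\Gamma_s>K\ge1$, so $s\ge8$ and $\Phi_s$ is finite by Lemma \ref{lem:apriori}. Set $\sigma=s/M$ and $q=M^{1-\lambda}$, so that $qM=2^{16}$ and $M\ge2^{16}$.

\medskip\noindent\emph{Step 1: A nearly extremal density.}
Choose $f_0\in\A_s$ such that $H=H_s(f_0)$ and $F=F_s(f_0)$ satisfy $H-KF\ge\Phi_s-\Phi_s/(2\Gamma_s)$. Then $\Gamma_sF\ge H\ge\Phi_s/2$, so $F\ge\Phi_s/(2\Gamma_s)$. It follows that
\begin{equation}
\label{eq:extremal}
\Phi_s\le H-(K-1)F,\qquad\text{and hence}\qquad\Phi_s\le H\le\Gamma_sF.
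\end{equation}
Construct $\rho$ and $f$ from $f_0$ as in Lemma \ref{lem:resample}, and let $f'=P_{s-\sigma}f$. Take $(Y',Y)\sim Q_f$ and define
\begin{equation*}
w=\nabla\log f(Y),\qquad w'=\E[w\mid Y']=\nabla\log f'(Y').
\end{equation*}
The vector $w$ is bounded, and by Lemma \ref{lem:resample},
\begin{equation}
\label{eq:wupper}
\E\|w\|^2=\frac{2F_s(f)}{s}\le\frac{48F}{s}.
\end{equation}

\medskip\noindent\emph{Step 2: The gradient is partly predictable from $Y'$.}
Let $T$ be the map of Lemma \ref{lem:transport}. By Lemmas \ref{lem:transport}--\ref{lem:resample},
\begin{equation*}
H_s(f'\circ T)=H_\sigma(f')\ge H_s(f)-F_s(f)\ge H-(\kappa+\lambda\kappa)F.
\end{equation*}
Since $f'\circ T\in\A_s$, the definition of $\Phi_s$ and (\ref{eq:extremal}) give
\begin{equation*}
KF_s(f'\circ T)\ge H_s(f'\circ T)-\Phi_s\ge(K-1-\kappa-\lambda\kappa)F=KF/2.
\end{equation*}
On the other hand, $F_s(f'\circ T)\le M^\lambda F_\sigma(f')=\frac{s}{2q}\E\|w'\|^2$. Therefore
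\begin{equation}
\label{eq:wlower}
\E\|w'\|^2\ge\frac{qF}{s}.
\end{equation}

\medskip\noindent\emph{Step 3: The gradient is not predictable from a limited amount of information.}
Let $\xi$ be an independent standard Gaussian vector, and set
\begin{equation*}
\tau=\frac{qs^2}{512},\qquad U=\sqrt\tau\,w+\xi,\qquad\hat w=\E[w\mid U],\qquad B=\frac{qsF}{16}.
\end{equation*}
By (\ref{eq:immse}) and (\ref{eq:wupper}), we have $I(Y;U)=I(w;U)\le3qsF/64$. Also, $H\le\Gamma_sF\le sF/M^3\le qsF/64$. Together these give
\begin{equation}
\label{eq:budget}
H+I(Y;U)\le B.
\end{equation}
Given $Y$, draw $W_1\sim\rho^{s,Y}$ and $W_2\sim\mu^{s,Y}$ independently of $U$. Since $sw=m^\rho_s(Y)-m_s(Y)=\E[W_1-W_2\mid Y,U]$, we have
\begin{equation*}
s\hat w=\E[W_1\mid U]-\E[W_2\mid U].
\end{equation*}
The law of $W_1$ is $\rho$ and the law of $W_2$ is $(P_sf)\mu$. By Lemma \ref{lem:resample} and data processing, both have relative entropy at most $H$ with respect to $\mu$, and $I(W_i;U)\le I(Y;U)$. We now use Assumption \ref{ass:subg}. By (\ref{eq:meanshift}), (\ref{eq:golden}) and (\ref{eq:budget}), we get $\E\|\E[W_i\mid U]\|^2\le2B$ for $i=1,2$. Hence
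\begin{equation}
\label{eq:what}
\E\|\hat w\|^2\le\frac{8B}{s^2}=\frac{qF}{2s}.
\end{equation}

\medskip\noindent\emph{Step 4: Conditioning on $U$ creates a larger defect.}
Since $Y'\to Y\to U$ is a Markov chain, $I(Y';U)=I(Y;U)-I(Y;U\mid Y')$. We apply the lower bound of (\ref{eq:immse}) to the first term, and the upper bound conditionally on $Y'$ to the second. With (\ref{eq:wlower}) and (\ref{eq:what}), this gives
\begin{equation}
\label{eq:infolower}
I(Y';U)\ge\frac\tau2\big(\E\|w\|^2-\E\|\hat w\|^2\big)-\frac\tau2\big(\E\|w\|^2-\E\|w'\|^2\big)\ge\frac{\tau qF}{4s}=\frac{qB}{128}.
\end{equation}
Conditionally on $U=u$, the pair $(Y',Y)$ has law $Q_{f_u}$, where
\begin{equation*}
f_u\propto f\exp\Big\{\sqrt\tau\,u\cdot\nabla\log f-\frac\tau2\|\nabla\log f\|^2\Big\}.
\end{equation*}
Each $f_u$ is bounded above and below by positive constants, so $f_u'=P_{s-\sigma}f_u$ lies in $\A_\sigma$. By (\ref{eq:golden}), we have $\E H_\sigma(f_U')\ge I(Y';U)$ and $\E H_s(f_U)=H_s(f)+I(Y;U)\le B$. The latter bound and (\ref{eq:reverse}) give $\E F_\sigma(f_U')\le B/(M-1)\le2B/M$. Using (\ref{eq:infolower}), $K\le74$ and $qM=2^{16}$, we conclude that
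\begin{equation*}
\Phi_\sigma\ge\E\big[H_\sigma(f_U')-KF_\sigma(f_U')\big]\ge B\Big(\frac q{128}-\frac{148}{M}\Big)\ge\frac{qB}{256}=\frac{q^2sF}{2^{12}}\ge\frac{sF}{M^3}.
\end{equation*}
The result follows since $F\ge\Phi_s/\Gamma_s$ by (\ref{eq:extremal}).
\end{proof}

The threshold is visible in the last display. Conditioning on $U$ gains entropy of order $M^{1-\lambda}B$ and costs Fisher information of order $M^{-1}B$. For large $M$, the gain dominates exactly when $\lambda<2$.

\subsection{Bound on the log-Sobolev constant}

We now apply Theorem \ref{thm:growth} repeatedly, starting near the largest noise level at which the defect is not small.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We must bound $\Gamma_1$. Let $S=\{s\ge1:\Phi_s>1/4\}$, so that $S\subseteq[1,8\sqrt d]$ by Lemma \ref{lem:apriori}. If $S$ is empty, then $\Gamma_1\le7K\le518$ by Lemma \ref{lem:tighten} and we are done. Otherwise, choose $s_0\in S$ with $2s_0\notin S$. By Lemmas \ref{lem:transport} and \ref{lem:tighten},
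\begin{equation}
\label{eq:gammas}
\Gamma_s\le518\,(2s_0/s)^2=2072\,(s_0/s)^2\qquad\text{for }0<s\le s_0.
\end{equation}
With $M$ as in Theorem \ref{thm:growth}, we claim that
\begin{equation}
\label{eq:s0}
(\log s_0)^2\le128\log M\log d.
\end{equation}
If $s_0<M^{32}$, this follows from $s_0\le8\sqrt d\le d^4$. So suppose that $s_0\ge M^{32}$. For $s\in[s_0^{3/4},s_0]$, (\ref{eq:gammas}) and $M\ge2072$ give
\begin{equation*}
\frac{s}{M^3\Gamma_s}\ge\frac{s^3}{M^4s_0^2}\ge\frac{s_0^{1/4}}{M^4}\ge s_0^{1/8}.
\end{equation*}
Let $n$ be the least integer with $M^n>s_0^{1/4}$. Then Theorem \ref{thm:growth} applies at $s=s_0M^{-j}$ for $j=0,\dots,n-1$. Since $s_0M^{-n}\ge s_0^{3/4}/M\ge8$, Lemma \ref{lem:apriori} applies at the final level, and we obtain
\begin{equation*}
\tfrac14s_0^{n/8}\le\Phi_{s_0M^{-n}}\le\tfrac14d.
\end{equation*}
As $n>\log s_0/(4\log M)$, this gives $(\log s_0)^2\le32\log M\log d$, which proves (\ref{eq:s0}).

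Write $\ell=\sqrt{\log d/(2-\lambda)}\ge\sqrt{\log2}$. Substituting $\log M=16\log2/(2-\lambda)$ in (\ref{eq:s0}) gives $\log s_0\le38\ell$. By (\ref{eq:gammas}), $\Gamma_1\le2072\,e^{76\ell}\le e^{90\ell}$.
\end{proof}

\subsection{Sharpness of the threshold}

The distribution which fails to concentrate at $\lambda=2$ is a Gaussian with a uniformly random variance.

\begin{lemma}
\label{lem:mixture}
Let $V$ be uniform on $[0,1]$ and let $G\sim\gauss{0}{I_d}$ be independent of $V$. Then $W=\sqrt VG$ is $1$-sub-Gaussian and $2$-regular.
\end{lemma}

\begin{proof}
The first claim follows by conditioning on $V$. For the second, fix $s$ and $y$ and let $\Theta=1/(V+s)$. Given $W+\sqrt sZ=y$, the variable $\Theta$ has density $h(\theta)\propto\theta^{a-1}e^{-\beta\theta}$ on $[\theta_1,\theta_2]=[1/(1+s),1/s]$, where $a=d/2-1$ and $\beta=\|y\|^2/2$. Write $\bar\theta$ for its mean. Differentiating $p_s$ twice gives
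\begin{equation*}
\nabla^2\log p_s(y)=-\bar\theta I_d+\var_h(\Theta)\,yy^T\preceq\big(2\beta\var_h(\Theta)-\bar\theta\big)I_d.
\end{equation*}
We have $(\theta h)'=(a-\beta\theta)h$. Multiplying by $\theta-\bar\theta$ and integrating by parts,
\begin{equation*}
\beta\var_h(\Theta)=\bar\theta-\Big[(\theta-\bar\theta)\,\theta h(\theta)\Big]_{\theta_1}^{\theta_2}\le\bar\theta,
\end{equation*}
because $\theta_1\le\bar\theta\le\theta_2$. So $\nabla^2\log p_s\preceq\bar\theta I_d\preceq I_d/s$, which is (\ref{eq:hessian}) with $\lambda=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Lemmas \ref{lem:apriori} and \ref{lem:tighten} give $\Gamma_{8\sqrt d}\le7K$, so $\Gamma_1\le7K(8\sqrt d)^\lambda$ by Lemma \ref{lem:transport}. For the lower bound, take $W$ as in Lemma \ref{lem:mixture} and $Y=W+Z$. Then $\var\|Y\|^2\ge\var(\E[\|Y\|^2\mid V])=d^2/12$, while $\E\|2Y\|^2=6d$. The Poincar\'e inequality for $y\mapsto\|y\|^2$ gives $\CLS(\mu_1)\ge d/72$.
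\end{proof}

\section{Application to flow matching}
\label{sec:application}

We return to the question of which distributions have small $\lambda$. Definition \ref{def:regular} involves a supremum over all observations, so it is hard to check directly. Theorem \ref{thm:main} gives a lower bound on $\lambda$ in terms of a simple statistic.

\begin{corollary}
\label{cor:shell}
Under Assumptions \ref{ass:regular} and \ref{ass:subg}, we have $\var\|W-\E W\|^2\le8\Psi(\lambda,d)\,b^4d$. Consequently, if $\var\|W-\E W\|^2\ge8b^4d^{1+\eta}$ for some $\eta>0$, then
\begin{equation*}
\lambda\ge2-\frac{8100}{\eta^2\log d}.
\end{equation*}
\end{corollary}

\begin{proof}
Centre $W$ and let $Y=W+bZ$. Since $\E[\|Y\|^2\mid W]=\|W\|^2+b^2d$ and $\E\|Y\|^2\le2b^2d$, the Poincar\'e inequality gives $\var\|W\|^2\le\var\|Y\|^2\le8\Psi(\lambda,d)b^4d$. For the second claim we may assume that $\lambda<2$, and we combine $d^\eta\le\Psi(\lambda,d)$ with Theorem \ref{thm:main}.
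\end{proof}

Fluctuations in overall scale are a standard feature of models for natural images \citep{wainwright1999}. For sub-Gaussian data with such fluctuations, the exponent $1/(2\lambda+1)$ in the error bound of \citet[Corollary 1]{benton2024error} is at most $1/5+o(1)$ as $d\to\infty$.

Next we see that when $\lambda<2$, a single time along the flow carries nearly all of the information about the smoothed data. Consider the variance-exploding interpolant $X_t=W+\gamma_tZ$, whose expected velocity is $v^\mu(x,t)=-\gamma_t\dot\gamma_t\nabla\log p_{\gamma_t^2}(x)$.

\begin{corollary}
\label{cor:single}
Suppose that Assumptions \ref{ass:regular} and \ref{ass:subg} hold with $\lambda<2$, and write $\Psi=\Psi(\lambda,d)=d^{o(1)}$. Then,
\begin{enumerate}[label=(\roman*)]
\item if $\gamma_t=b$ and $\dot\gamma_t\neq0$, every distribution $\rho$ with finite second moment satisfies
\begin{equation*}
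W_2(\rho_{b^2},\mu_{b^2})\le\frac{\Psi b}{|\dot\gamma_t|}\,\big\|v^\rho(\cdot,t)-v^\mu(\cdot,t)\big\|_{L^2(\rho_{b^2})};
\end{equation*}
\item the Langevin diffusion $\dd Y_r=\nabla\log p_{b^2}(Y_r)\,\dd r+\sqrt2\,\dd B_r$ started from $\gauss{\E W}{b^2I_d}$ satisfies
\begin{equation*}
\KL{\Law(Y_r)}{\mu_{b^2}}\le\frac d2\exp\Big\{-\frac{2r}{\Psi b^2}\Big\}.
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), the Talagrand and log-Sobolev inequalities bound $W_2(\rho_{b^2},\mu_{b^2})$ by $\Psi b^2$ times the $L^2(\rho_{b^2})$ distance between the two scores. For (ii), relative entropy decays at rate $2/\CLS(\mu_{b^2})$ along the diffusion \citep{bakry2014}. By convexity, its initial value is at most $\E\|W-\E W\|^2/(2b^2)\le d/2$.
\end{proof}

At $\lambda=2$, the example of Lemma \ref{lem:mixture} has Langevin relaxation time at least $d/72$. In addition, every map from $\gauss{0}{I_d}$ to the corresponding $\mu_1$ has Lipschitz constant at least $\sqrt{d/72}$. So any exact flow between them with an $L_t$-Lipschitz velocity has $\exp\{\int L_t\,\dd t\}\ge\sqrt{d/72}$. For $\lambda\ge2$, no choice of interpolant can remove the polynomial growth of this factor, which appears in \citet[Theorem 1]{benton2024error}.

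\section{Conclusion}

We have shown that $\lambda$-regularity describes two different kinds of distribution in high dimensions. Below $\lambda=2$, linear marginals control the log-Sobolev constant of the smoothed data up to a factor $d^{o(1)}$, much as in the log-concave case. From $\lambda=2$ onwards they can be wrong by a factor of order $d$ or more. Appendix \ref{app:definition} records two further restrictions that the definition imposes.

Our bound is not dimension-free, and we do not know whether $\Psi(\lambda,d)$ is bounded in $d$ for $1<\lambda<2$. We have also not proved an analogue of the KLS inequality, in which Assumption \ref{ass:subg} would be replaced by a covariance bound. Step 3 in the proof of Theorem \ref{thm:growth} uses sub-Gaussian tails in an essential way.

Finally, a log-Sobolev inequality does not by itself bound the Lipschitz constant of the probability flow. It remains open whether the error bounds for fully deterministic sampling improve in the same way when $\lambda<2$.

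\appendix

\section{Further consequences of Definition \ref{def:regular}}
\label{app:definition}

\subsection{Convexity of the support}

First, we show that data supported on a curved manifold, or on separated clusters, is not $\lambda$-regular for any $\lambda$. For such data the condition can hold only after smoothing.

\begin{proposition}
The support of a $\lambda$-regular distribution is convex.
\end{proposition}

\begin{proof}
If $y$ has a unique nearest point $a$ in the support, then $m_s(y)\to a$ as $s\to0$ by Laplace's principle. Suppose that some $y$ has two nearest points $a_1\ne a_2$. For $\epsilon\in(0,1)$, the point $y+\epsilon(a_i-y)$ has $a_i$ as its unique nearest point. Since each $m_s$ is $\lambda$-Lipschitz, letting $s\to0$ gives $\|a_1-a_2\|\le\lambda\epsilon\|a_1-a_2\|$, which is false for $\epsilon<1/\lambda$. So every point of $\R^d$ has a unique nearest point in the support. A closed set with this property is convex \citep{motzkin1935}.
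\end{proof}

\subsection{Sums of regular random variables}

Second, for flows between two general distributions, \citet[Assumption 4]{benton2024error} require $\alpha_tX_0+\beta_tX_1$ to be $\lambda$-regular for all $t$. When $\lambda=1$ this follows from regularity of $X_0$ and $X_1$. In general there is no such dimension-free implication.

\begin{proposition}
There is a constant $c>0$ such that, for all large $d$, there are independent $X_0$ and $X_1$ in $\R^d$ which are $1$-regular and $2$-regular respectively, while $X_0+X_1$ is not $cd$-regular.
\end{proposition}

\begin{proof}
Take $X_0\sim\gauss{0}{9e_1e_1^T}$ and $X_1=\sqrt VG$ as in Lemma \ref{lem:mixture}. Let $p$ be the density of $X_0+X_1+Z$, and let $y=\sqrt{a(d-1)}\,e_1$ with $a=110\log2$. The posterior density of $V$ at $y$ is proportional to
\begin{equation*}
(10+v)^{-1/2}e^{-(d-1)\phi(v)/2},\qquad\text{where}\quad\phi(v)=\log(1+v)+\frac{a}{10+v}.
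\end{equation*}
We have $\phi(0)=\phi(1)$ and $\phi''\le-1/4+a/500<0$ on $[0,1]$. So $\phi$ is minimised exactly at the two endpoints, and $\phi'(0)>0>\phi'(1)$. By Laplace's method, as $d\to\infty$ the posterior converges to a distribution with positive mass at both $0$ and $1$. Therefore
\begin{equation*}
\partial_1^2\log p(y)=a(d-1)\var\Big(\frac1{10+V}\,\Big|\,y\Big)-\E\Big[\frac1{10+V}\,\Big|\,y\Big]\ge cd
\end{equation*}
for some $c>0$ and all large $d$. The claim follows from (\ref{eq:hessian}) with $s=1$.
\end{proof}

\section{Derivation of the bounds on the defect}
\label{app:defect}

\subsection{Proof of Lemma \ref{lem:apriori}}

We first establish an intermediate result, which does not need Assumption \ref{ass:regular}.

\begin{lemma}
\label{lem:sdpi}
Suppose that $\mu$ is centred and $1$-sub-Gaussian. Then for all $\rho$ and all $s\ge8$,
\begin{equation*}
\KL{\rho_s}{\mu_s}\le\frac12\KL{\rho}{\mu}+\frac{5d}{s^2}.
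\end{equation*}
\end{lemma}

\begin{proof}
Let $H=\KL{\rho}{\mu}$, which we may assume is finite. We have
\begin{equation*}
\E_\mu e^{\|W\|^2/4}=\E e^{W\cdot Z/\sqrt2}\le\E e^{\|Z\|^2/4}=2^{d/2}.
\end{equation*}
By the Donsker--Varadhan inequality, every distribution with relative entropy at most $H$ with respect to $\mu$ therefore has second moment at most $D=4H+2d$.

Fix $r>0$, take $X\sim\rho$ independent of $Z$, and let $Y=X+\sqrt rZ$. By (\ref{eq:meanshift}), (\ref{eq:golden}) and (\ref{eq:immse}),
\begin{equation}
\label{eq:mrho}
\E\|m^\rho_r(Y)\|^2\le2\{H+I(X;Y)\}\le2H+D/r.
\end{equation}
For the denoiser of $\mu$, we use (\ref{eq:meanshift}), Jensen's inequality and $\E_\mu\|W\|^2\le d$ to get
\begin{equation*}
\frac12\|m_r(y)\|^2\le\KL{\mu^{r,y}}{\mu}\le\frac{y\cdot m_r(y)}{r}-\log\E_\mu\exp\Big\{\frac{2y\cdot W-\|W\|^2}{2r}\Big\}\le\frac{y\cdot m_r(y)}{r}+\frac d{2r}.
\end{equation*}
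Given $Y$, draw $X'\sim\mu^{r,Y}$. Its law has relative entropy at most $H$ with respect to $\mu$ by data processing, so $\E\|m_r(Y)\|^2+\E\tr\cov(\mu^{r,Y})=\E\|X'\|^2\le D$. Gaussian integration by parts and (\ref{eq:tweedie}) now give
\begin{equation*}
\E[Y\cdot m_r(Y)]=\E[X\cdot m_r(Y)]+\E\tr\cov(\mu^{r,Y})\le\tfrac12\E\|X\|^2+\E\|X'\|^2\le\tfrac32D.
\end{equation*}
Hence $\E\|m_r(Y)\|^2\le(3D+d)/r$. Together with (\ref{eq:mrho}), this yields
\begin{equation*}
\int\|m^\rho_r-m_r\|^2\,\dd\rho_r\le4H+\frac{32H+18d}{r}.
\end{equation*}
Finally, for distributions with finite second moments, \citet{verdu2010} gives the identity
\begin{equation*}
\KL{\rho_s}{\mu_s}=\frac12\int_s^\infty\frac1{r^2}\int\|m^\rho_r-m_r\|^2\,\dd\rho_r\,\dd r.
\end{equation*}
The right-hand side is at most $(2/s+8/s^2)H+9d/(2s^2)$, and the result follows for $s\ge8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
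Given $f_0\in\A_s$, construct $\rho$ and $f$ as in Lemma \ref{lem:resample}. That lemma and Lemma \ref{lem:sdpi} give
\begin{equation*}
H_s(f_0)-\kappa F_s(f_0)\le H_s(f)=\KL{\rho_s}{\mu_s}\le\frac12H_s(f_0)+\frac{5d}{s^2}.
\end{equation*}
Rearranging and using $K\ge2\kappa$, we get $H_s(f_0)-KF_s(f_0)\le10d/s^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tighten}}

This is a standard tightening argument. It uses the inequality $\Ent(\varphi^2)\le\Ent((\varphi-\E\varphi)^2)+2\var\varphi$ of \citet{rothaus1985}, which holds under any probability measure.

\begin{proof}[Proof of Lemma \ref{lem:tighten}]
All expectations are under $\mu_s$. For bounded Lipschitz $\varphi$, we apply $\Phi_s\le1/4$ to $f\propto\varphi^2+\epsilon$ and let $\epsilon\to0$ to obtain
\begin{equation}
\label{eq:defective}
\Ent(\varphi^2)\le2Ks\,\E\|\nabla\varphi\|^2+\tfrac14\E\varphi^2.
\end{equation}
Let $c$ be a median of $\varphi$ and let $\varphi_\pm=(\varphi-c)_\pm$. Each of these is non-zero on a set of measure at most $1/2$, so $\Ent(\varphi_\pm^2)\ge(\log2)\,\E\varphi_\pm^2$ by Jensen's inequality. Applying (\ref{eq:defective}) to $\varphi_+$ and $\varphi_-$ and summing,
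\begin{equation*}
\var\varphi\le\E(\varphi-c)^2\le\frac{2Ks}{\log2-1/4}\,\E\|\nabla\varphi\|^2\le5Ks\,\E\|\nabla\varphi\|^2.
\end{equation*}
Rothaus' inequality and (\ref{eq:defective}) applied to $\varphi-\E\varphi$ then give
\begin{equation*}
\Ent(\varphi^2)\le2Ks\,\E\|\nabla\varphi\|^2+\tfrac94\var\varphi\le14Ks\,\E\|\nabla\varphi\|^2,
\end{equation*}
so $\CLS(\mu_s)\le7Ks$.
\end{proof}

\end{document}
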